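# A Short Convergence Proof for Multiplier Methods with a Generalized Like-distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castillo, Hernandez and Campos introduced a multiplier method with shifted penalty functions and an exponent $p$. For $p\ge 2$, and for convex programs with a Slater point and a nonempty compact optimal set, their theorem states that the objective values converge to the optimal value and that all primal and dual limit points are optimal. We give a short proof under the same hypotheses. Complementarity is obtained first, using the monotonicity of the derivative of the penalty. Feasibility then follows in one line, because the violation of a constraint is bounded by a constant times a power of its updated multiplier. The proof also covers $1<p<2$ under a growth condition satisfied by the exponential and modified barrier penalties. An example shows that this condition cannot be omitted in that range.

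**Mathematics Subject Classification:** 90C25, 65K05

**Keywords:** Multiplier methods, convex programming, proximal point methods, complementarity

## 1 Introduction

Let $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex, and hence continuous. The problem to be solved is

$$(P)\qquad f^*=\inf\{f_0(x): f_i(x)\le 0,\ i=1,\dots,m\}.$$

With the Lagrangian $l(x,\mu)=f_0(x)+\sum_{i=1}^m\mu_if_i(x)$ and the dual function $d(\mu)=\inf_x l(x,\mu)$, its dual is

$$(D)\qquad \inf\{-d(\mu):\mu\ge 0\}.$$

Evaluating $l$ at feasible points gives weak duality: $d(\mu)\le f^*$ for $\mu\ge0$. Two hypotheses are in force throughout.

**(H1)** The solutions of (P) form a nonempty compact set.

**(H2)** Some point $\bar x$ satisfies $f_i(\bar x)<0$ for $i=1,\dots,m$.

Multiplier methods for (P) correspond to proximal point methods for (D). Castillo, Hernandez and Campos [3] study a family of such methods indexed by an exponent $p$ and a shift. Without shift, $p=1$ gives the exponential and nonlinear rescaling methods, see [10], [7], and $p=2$ gives methods with second order homogeneous kernels, see [2], [1], [6]. The main result of [3], Theorem 3.7, is the convergence of the objective values and the optimality of all limit points, for the range $p\ge2$ treated there. Related results on limit points appear in [9] for separable distances and in [4] for a family with a further parameter.

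The work in such theorems lies in proving asymptotic feasibility and complementarity,

$$[f_i(x^k)]_+\to0\qquad\text{and}\qquad \mu_i^kf_i(x^k)\to0,$$

where $[y]_+=\max\{0,y\}$. The passage from these limits to optimality is standard, see [5] for a general version. In [3], as in [2] and [6], feasibility has an argument of its own: a curvature bound is turned into a lower bound for the dual increase in terms of the squared violation. Complementarity is then derived in [3] by a second argument, which depends on the first.

We show that one argument is enough. Complementarity can be proved first, and it implies feasibility through the pointwise inequality

$$[f_i(x^k)]_+^{\,p}\le C\,|\mu_i^kf_i(x^k)|^{p-1},$$

which is read off from the multiplier update. This deduction is the contribution of the paper, and we do not know it from earlier work. The dual ascent inequality and the final compactness argument are classical, and both are used in [3]. The idea of proving complementarity without feasibility is known from the case $p=1$, see [10], [7], where primal convergence is then obtained for averages of the iterates.

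Section 2 describes the penalties and the like-distance. Section 3 gives the methods and proves the theorem. Section 4 compares the proofs. The appendix, which the proof does not use, contains a counterexample for $1<p<2$.

## 2 The penalties and the like-distance

### 2.1 Penalty functions

As in [3], the function $\theta$ is twice differentiable, strictly increasing and strictly convex on $(-\infty,b)$, where $0<b\le+\infty$. It is extended by $+\infty$ outside this interval and satisfies:

- 1a) $0<\theta'(0)<+\infty$;
- 2a) $\theta'(t)\to+\infty$ as $t\to b$;
- 3a) $\theta'(t)\to0$ as $t\to-\infty$;
- 4a) $\theta''\ge 1/M$ on $[0,b)$ for some $M>0$.

### 2.2 The shift

Fix any $\tilde y<b$, put $c=\theta'(\tilde y)$ and $\beta=b-\tilde y>0$, and define

$$\psi(t)=\frac{\theta'(t+\tilde y)}{c},\qquad t<\beta .$$

Thus $\psi$ is positive and strictly increasing, and $\psi(0)=1$. For $u,r>0$, the shifted penalty of [3, (10)] is

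$$P(y,u,r)=\frac{r u^p}{c}\left[\theta\Big(\frac{y}{ru^{p-1}}+\tilde y\Big)-\theta(\tilde y)\right],$$

and on its domain

$$\frac{\partial P}{\partial y}(y,u,r)=u\,\psi\Big(\frac{y}{ru^{p-1}}\Big)>0. \tag{1}$$

Condition 4a) will be used only through the following growth condition.

**(G)** There is $K>0$ such that $t\le K\psi(t)^{p-1}$ for $0\le t<\beta$.

**Lemma 2.1.** *If $p\ge2$, then (G) holds.*

*Proof.* Let $K=2\max\{|\tilde y|,cM\}$ and $0\le t<\beta$. Since $\psi(t)\ge1$ and $p-1\ge1$, it suffices to show that $t\le K\psi(t)$. This is clear if $t\le2|\tilde y|$. Otherwise $t+\tilde y\ge t/2>0$, and 4a) gives $c\psi(t)=\theta'(t+\tilde y)\ge t/(2M)$. $\square$

**Example 2.2.** For $\theta(t)=e^t$ we have $\psi(t)=e^t$, and (G) holds for every $p>1$ with $K=1/(p-1)$. If $b<+\infty$, as for the modified barrier $\theta(t)=-\ln(1-t)$, then (G) holds for every $p>1$ with $K=\beta$.

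### 2.3 The like-distance

This subsection is needed only for the proximal form of the method. By 2a) and 3a), $\theta'$ maps $(-\infty,b)$ onto $(0,+\infty)$. The conjugate $\theta^*$ is therefore differentiable on $(0,+\infty)$ with $(\theta^*)'=(\theta')^{-1}$, see [8, Theorem 26.5]. For $s\in\mathbb R^m_+$ and $\mu\in\mathbb R^m_{++}$, the like-distance of [3] is

$$D(s,\mu)=\sum_{i=1}^m\left[\frac{\mu_i^p}{c}\theta^*\Big(\frac{cs_i}{\mu_i}\Big)-\frac{\mu_i^p}{c}\theta^*(c)-\mu_i^{p-1}(\theta^*)'(c)(s_i-\mu_i)\right].$$

It is convex in $s$. On $\mathbb R^m_{++}$ it is strictly convex in $s$, with

$$\frac{\partial D}{\partial s_i}(s,\mu)=\mu_i^{p-1}\,\psi^{-1}(s_i/\mu_i). \tag{2}$$

## 3 Methods and theorems

Let $\mu^0\in\mathbb R^m_{++}$ and $0<r_k\le\bar r<+\infty$. This includes both parameter ranges used in [3].

### 3.1 Proximal method

The proximal iteration for (D) is

$$\mu^{k+1}=\operatorname*{argmin}_{s\ge0}\,\{-d(s)+r_kD(s,\mu^k)\}. \tag{3}$$

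### 3.2 Augmented Lagrangian algorithm

The multiplier iteration for (P) is

$$x^{k+1}\in\operatorname*{argmin}_x L_k(x),\qquad L_k(x)=f_0(x)+\sum_{i=1}^mP(f_i(x),\mu_i^k,r_k), \tag{4}$$

$$\mu_i^{k+1}=\mu_i^k\,\psi(t_i^k),\qquad t_i^k=\frac{f_i(x^{k+1})}{r_k(\mu_i^k)^{p-1}},\qquad i=1,\dots,m. \tag{5}$$

As in [3], the results concern any sequences generated by these rules. All multipliers are positive. The next two facts are standard, and we prove them for completeness.

**Proposition 3.1.** *The iterates (4), (5) satisfy $d(\mu^{k+1})=l(x^{k+1},\mu^{k+1})$ for every $k\ge0$.*

*Proof.* Write $z=x^{k+1}$ and take any $x$. For $\tau$ near $0$ put

$$\varphi(\tau)=(1-\tau)f_0(z)+\tau f_0(x)+\sum_{i=1}^m P\big((1-\tau)f_i(z)+\tau f_i(x),\mu_i^k,r_k\big).$$

The $f_i$ are convex and $P$ increases in its first argument. Hence, for small $\tau>0$,

$$\varphi(\tau)\ge L_k((1-\tau)z+\tau x)\ge L_k(z)=\varphi(0).$$

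By (1) and (5), $0\le\varphi'(0)=l(x,\mu^{k+1})-l(z,\mu^{k+1})$. $\square$

**Proposition 3.2.** *The vector $\mu^{k+1}$ given by (4), (5) is the unique minimizer in (3).*

*Proof.* By (2) and (5), the gradient of $r_kD(\cdot,\mu^k)$ at $\mu^{k+1}$ has components $f_i(x^{k+1})$. For $s\ge0$ with $s\ne\mu^{k+1}$, strict convexity and Proposition 3.1 give

$$r_kD(s,\mu^k)-r_kD(\mu^{k+1},\mu^k)>l(x^{k+1},s)-l(x^{k+1},\mu^{k+1})\ge d(s)-d(\mu^{k+1}).\qquad\square$$

### 3.3 Convergence results

**Lemma 3.3.** *The values $d(\mu^k)$ converge to a number $d_\infty\le f^*$, the sequence $\{\mu^k\}$ is bounded, and*

$$(\mu_i^{k+1}-\mu_i^k)f_i(x^{k+1})\to0,\qquad i=1,\dots,m. \tag{6}$$

*Proof.* For $k\ge1$, Proposition 3.1 shows that $d(\mu^k)$ is finite and that

$$d(\mu^{k+1})-d(\mu^k)\ge l(x^{k+1},\mu^{k+1})-l(x^{k+1},\mu^k)=\sum_{i=1}^m(\mu_i^{k+1}-\mu_i^k)f_i(x^{k+1}).$$

Every term of the sum is nonnegative, because $\psi(t)-1$ has the sign of $t$. So $\{d(\mu^k)\}_{k\ge1}$ is nondecreasing and bounded above by $f^*$. It therefore converges, and (6) follows. Finally,

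$$d(\mu^1)\le d(\mu^k)\le f_0(\bar x)-\sum_{i=1}^m\mu_i^k|f_i(\bar x)|,$$

which bounds $\{\mu^k\}$ by (H2). $\square$

**Proposition 3.4.** *(Complementarity and feasibility) Let $p>1$ and assume (G). Then $\mu_i^kf_i(x^k)\to0$ and $[f_i(x^k)]_+\to0$ for $i=1,\dots,m$.*

*Proof.* Fix $i$ and write $t_k=t_i^k$, $y_k=f_i(x^{k+1})$ and $w_k=\mu_i^{k+1}y_k$. Then (6) reads

$$w_k\Big(1-\frac1{\psi(t_k)}\Big)\to0 .$$

Suppose that $|w_k|\ge\varepsilon>0$ along a subsequence. Along it $\psi(t_k)\to1=\psi(0)$, so $t_k\to0$ by strict monotonicity. Since $r_k$ and the multipliers are bounded, $w_k=r_k(\mu_i^k)^{p-1}\mu_i^{k+1}t_k\to0$ along the same subsequence, a contradiction. Thus $w_k\to0$.

Whenever $y_k>0$, condition (G) and (5) give

$$y_k=r_k(\mu_i^k)^{p-1}t_k\le\bar rK\big(\mu_i^k\psi(t_k)\big)^{p-1}=\bar rK(\mu_i^{k+1})^{p-1}. \tag{7}$$

Multiplying by $y_k^{p-1}$, we obtain $[y_k]_+^{\,p}\le\bar rK|w_k|^{p-1}\to0$. $\square$

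The case $p\ge2$ of the following statement is Theorem 3.7 of [3].

**Theorem 3.5.** *Assume (H1), (H2), 1a)–4a) and $0<r_k\le\bar r$. Let $p\ge2$, or let $1<p<2$ and assume (G). Let $\{x^k\}$ and $\{\mu^k\}$ be generated by (4) and (5), or by (4) and (3). Then both sequences are bounded, $f_0(x^k)\to f^*$ and $d(\mu^k)\to f^*$. Every limit point of $\{x^k\}$ solves (P), and every limit point of $\{\mu^k\}$ solves (D).*

*Proof.* The two forms of the method agree by Proposition 3.2. By Lemma 2.1, (G) holds in both ranges of $p$. Proposition 3.1, Lemma 3.3 and Proposition 3.4 give

$$f_0(x^k)=d(\mu^k)-\sum_{i=1}^m\mu_i^kf_i(x^k)\to d_\infty\le f^*,\qquad [f_i(x^k)]_+\to0\quad(i=1,\dots,m). \tag{8}$$

Let $F=\max\{f_0-f^*,f_1,\dots,f_m\}$. The set $\{F\le0\}$ is the optimal set of (P), which is nonempty and bounded by (H1). If a closed proper convex function has one nonempty bounded level set, then all its level sets are bounded [8, Corollary 8.7.1]. By (8), $F(x^k)\le1$ for large $k$, so $\{x^k\}$ is bounded and has limit points.

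By (8), any limit point $\hat x$ is feasible, and $f^*\le f_0(\hat x)=d_\infty\le f^*$. Hence $\hat x$ solves (P) and $d_\infty=f^*$.

The sequence $\{\mu^k\}$ is bounded by Lemma 3.3. If $\mu^{k_j}\to\hat\mu$, then $\hat\mu\ge0$ and, for every $x$,

$$l(x,\hat\mu)=\lim_j l(x,\mu^{k_j})\ge\lim_j d(\mu^{k_j})=f^*.$$

So $d(\hat\mu)\ge f^*$, and $\hat\mu$ solves (D) by weak duality. $\square$

## 4 Concluding remarks

Lemma 2.1 and the two paragraphs proving Proposition 3.4 replace Lemma 3.4, Proposition 3.5 and Proposition 3.6 of [3]. The estimate of the like-distance by its squared derivative, adapted there from [2], is no longer needed, and neither is any lower bound for the dual increase in terms of the violation. The separate contradiction argument for feasibility is replaced by (7). The sign analysis in the proof of complementarity also disappears.

For the method (4), (5), the proof uses no conjugate function and no proximal theory. Strong duality and the existence of a dual solution are obtained as conclusions.

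Every shift is covered. The proof of Lemma 3.4 in [3] applies the bound $(\theta^*)''\le M$ on $[c,+\infty)$, whereas 4a) supplies it only on $[\theta'(0),+\infty)$. As written, that proof therefore needs $\tilde y\ge0$. Lemma 2.1 has no such restriction.

For $1<p<2$, Theorem 3.5 applies to the penalties of Example 2.2, and so to the generalized Kullback–Leibler distance of [3, Example 2.3]. We make no claim about $p\le1$, or about convergence of the whole sequences when the solutions are not unique.

## 5 Appendix

We show that conditions 1a)–4a) alone do not suffice when $1<p<2$. The objective function is built by the standard device of taking a supremum of prescribed affine functions.

**Proposition 5.1.** *Let $1<p<2$. There are a penalty satisfying 1a)–4a), a problem satisfying (H1) and (H2), and sequences satisfying (4), (5) with $r_k=1$, such that $\{x^k\}$ has an infeasible limit point.*

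*Proof.* Let $\theta'(t)=e^t$ for $t\le0$ and $\theta'(t)=1+t$ for $t\ge0$, and take $\tilde y=0$. Then 1a)–4a) hold and $\psi=\theta'$. On $\mathbb R^2$ let $f_1(u,v)=u$ and $f_2(u,v)=v$, so that (H2) holds. Define

$$u_k=-e^{-(p-1)(k-1)},\qquad v_k=(-1)^{k+1},\qquad \nu_{k+1}=\nu_k\,\psi\big(v_{k+1}/\nu_k^{p-1}\big),$$

with $\nu_0>0$ to be chosen. The points $x^k=(u_k,v_k)$ and $\mu^k=(e^{-k},\nu_k)$ satisfy (5), and $(0,1)$ is an infeasible limit point of $\{x^k\}$. It remains to choose $\nu_0$ and $f_0$ so that (H1) and (4) hold.

1) Put $q=p/(p-1)$ and $g(u)=|u|^q/(eq)$, so that $g'(u_k)=-e^{-k}$. For $k\ge1$, let $T_k$ be the tangent to $g$ at $u_k$, and let $\delta_k>0$ be the smaller of the values of $g-T_k$ at $u_{k-1}$ and $u_{k+1}$. Homogeneity gives $\delta_k=e^{-p(k-1)}\delta_1$. Convexity gives $T_k(u_j)\le g(u_j)-\delta_k$ for $j\ne k$.

2) The sequence $\{\nu_k\}$ is obtained by applying alternately

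$$h_+(\nu)=\nu+\nu^{2-p}\qquad\text{and}\qquad h_-(\nu)=\nu\exp(-\nu^{1-p}),$$

starting with $h_+$. As $\nu\downarrow0$ we have $h_+(\nu)\to0$, $h_-(\nu)=o(\nu)$ and $h_+(h_-(\nu))=o(\nu)$. For small $\nu_0$ we therefore have $2\nu_1\le\delta_1$ and, by induction, $\nu_{k+1}\le e^{-p}\nu_k$ and $\nu_{k+2}\le e^{-2p}\nu_k$ for every odd $k$. Hence $2\nu_k\le\delta_k$ for all $k\ge1$.

3) Put $A_k(u,v)=T_k(u)-\nu_k(v-v_k)$ and

$$f_0(u,v)=\max\Big\{|u|+|v|-2,\ \sup_{k\ge1}A_k(u,v)\Big\}.$$

The affine functions $A_k$ have bounded coefficients, so $f_0$ is finite and convex. It is also coercive, so (H1) holds.

Let $j\ge1$. For $k\ne j$, steps 1) and 2) give

$$A_k(x^j)\le g(u_j)-\delta_k+2\nu_k\le g(u_j)=A_j(x^j).$$

Also $|u_j|+|v_j|-2\le0\le g(u_j)$. Thus $f_0(x^j)=A_j(x^j)$, and $-\mu^j=\nabla A_j\in\partial f_0(x^j)$. By (1) and (5), the penalty part of $L_{j-1}$ has gradient $\mu^j$ at $x^j$. So $0\in\partial L_{j-1}(x^j)$, which is (4). $\square$
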